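\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbf{e}}
\newcommand{\EE}{\mathcal E}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\ee}{\mathbb E}
\newcommand{\Ent}{\operatorname{Ent}_\mu}
\newcommand{\Var}{\operatorname{Var}_\mu}
\newcommand{\cls}{c_{\rm LS}}
\newcommand{\tA}{\widetilde A}
\newcommand{\tL}{\widetilde L}

\title[Precision of the entropic path bound]{The precision of the entropic path bound for log-Sobolev constants on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ma, Wang and Wu bounded the log-Sobolev constant of a reversible Markov process on a finite graph by the entropy of the loads that random paths put on the edges. We determine how much this bound can lose when the paths and the length function are chosen optimally. On graphs with at most $n$ vertices and arbitrary reversible rates, the worst loss is bounded for birth-death processes. It is of order $\log\log n$ for trees, $\sqrt{\log n}$ for planar graphs, and $\log^2 n$ in general. If the lengths may depend on the path, the planar order drops to exactly $(\log\log n)^2$ and the other three are unchanged. All the lower bounds are attained by simple random walks.
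\end{abstract}

\maketitle

\noindent{\bf MSC 2020:} 60J27; 60E15; 05C81.

\noindent{\bf Keywords:} log-Sobolev inequality; path method; planar graph; chaining.

\section{Introduction}

Let $G=(V,E)$ be a finite connected graph with $n\ge2$ vertices, where $E$ contains both orientations $\e=(x,y)$ and $\bar\e=(y,x)$ of each edge. We are given jump rates $q(x,y)$, positive exactly on $E$, and a probability measure $\mu$ such that $Q(x,y):=\mu(x)q(x,y)$ is symmetric. With $D_\e f=f(y)-f(x)$, the Dirichlet form is
$$
\EE(f)=\frac12\sum_{\e\in E}Q(\e)(D_\e f)^2 .
$$
Simple random walk corresponds to $Q\equiv1/|E|$ and $\mu(x)=\deg(x)/|E|$. For $g\ge0$ put $\Ent(g)=\mu(g\log g)-\mu(g)\log\mu(g)$. The Poincar\'e constant $c_{\rm P}$ and the log-Sobolev constant $\cls$ are the best constants in
$$
\Var(f)\le c_{\rm P}\,\EE(f),\qquad \Ent(f^2)\le2\cls\,\EE(f),
$$
and they satisfy $c_{\rm P}\le\cls$.

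Path bounds for $c_{\rm P}$ go back to Jerrum and Sinclair \cite{JS}, Diaconis and Stroock \cite{DS} and Sinclair \cite{Sin}. Their precision is known: Kahale \cite{Ka} proved that the best bound obtainable from flows and length functions is within a factor $O(\log^2n)$ of $c_{\rm P}$, and that this order can occur. Path bounds for $\cls$ were given by Roberto \cite{Rob}, who compared them with the Hardy constant of a birth-death process. For such processes $\cls$ is known up to a universal factor, by Miclo \cite{Mi}; see also Barthe and Roberto \cite{BR}. Ma, Wang and Wu \cite{MWW} then found a bound on any graph in terms of the \emph{entropy} of the load of an edge, viewed as a function of the starting point of the paths. They checked that it has the right order on complete graphs, stars and circles.

Our purpose is to find out how precise the bound of \cite{MWW} is. Let $A$ be its optimal value. Estimating the entropy crudely and using Kahale's theorem gives only $A/\cls=O(\log^2n\cdot\log(1/\min\mu))$, and we know of no better general converse. We show that the worst value of $A/\cls$ is bounded in terms of $n$ alone, and we find its order for trees, for graphs excluding a fixed minor, and for all graphs (Corollary \ref{cor:main}). Planar graphs lose much more than trees. The reason is that a single length function has to serve all paths, and we measure exactly what is gained by dropping this requirement. The question is in the spirit of Kozma's work \cite{Ko} on the spectral profile bound for mixing times.

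The paper is organized as follows. Section 2 states the results and reduces the choice of the length function to a fixed point problem. Section 3 proves the upper bounds on the loss. Section 4 gives the examples that attain them. We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\section{Entropic path bounds}

\subsection{Length functions, weighted paths}

A \emph{length function} is a symmetric function $w:E\to(0,\infty)$. It defines the length $|\gamma|_w=\sum_{\e\in\gamma}w(\e)$ of a path and a distance $\rho_w$ on $V$. Put
$$
\QQ(w)=\frac12\sum_{\e\in E}Q(\e)w(\e)^2 ,
$$
so that $\EE(f)\le\QQ(w)$ whenever $f$ is $1$-Lipschitz for $\rho_w$.

Paths are oriented and visit no vertex twice. For all $x,y$ let $\gamma_{xy}$ be a random path from $x$ to $y$, with $\gamma_{xx}=\emptyset$. Set $a=\log(e^2+1)$ and
$$
N(g)=\Ent(g)+a\mu(g),\qquad
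L_{w,\e}(x)=\ee\sum_y\mu(y)\,1_{\{\e\in\gamma_{xy}\}}\,|\gamma_{xy}|_w .
$$
Theorem 2.1 of \cite{MWW} says that
$$
\cls\le A:=\inf_{w,\gamma}\ \max_{\e\in E}\frac{N(L_{w,\e})}{Q(\e)w(\e)} .
$$

We also consider the variant in which each path has its own lengths. A \emph{weighted path} is a path $\gamma$ together with numbers $\alpha(\e)>0$, $\e\in\gamma$, of sum at most $1$. For random weighted paths $(\gamma_{xy},\alpha_{xy})$ taking finitely many values, put
$$
\tL_\e(x)=\ee\sum_y\mu(y)\frac{1_{\{\e\in\gamma_{xy}\}}}{\alpha_{xy}(\e)},\qquad
\tA:=\inf_{\gamma,\alpha}\ \max_{\e\in E}\frac{N(\tL_\e)}{Q(\e)} .
$$
The choice $\alpha_{xy}(\e)=w(\e)/|\gamma_{xy}|_w$ shows that $\tA\le A$. The proof in \cite{MWW} also gives $\cls\le\tA$, as we check in \S\ref{ss:norm}.

\subsection{Main results}

\begin{thm}\label{thm:upper}
For all reversible rates on $G$, the following hold.
\begin{itemize}
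\item[(a)] If $G$ is a tree with $k$ leaves, then $A\lesssim\cls\log\log(8k)$.
\item[(b)] If $G$ has no $K_h$ minor, $h\ge3$, then
$$
A\lesssim\cls(\log h)^2\sqrt{\log n},\qquad
\tA\lesssim\cls(\log h)^2\big(\log\log(8n)\big)^2 .
$$
\item[(c)] For every $G$, $A\lesssim\cls\log^2n$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:lower}
For every sufficiently large $n$, there are simple random walks on graphs with at most $n$ vertices such that, respectively,
\begin{itemize}
\item[(a)] $G$ is a tree and $\tA\gtrsim\cls\log\log n$;
\item[(b)] $G$ is series-parallel, $A\gtrsim\cls\sqrt{\log n}$ and $\tA\gtrsim\cls(\log\log n)^2$;
\item[(c)] $G$ is $3$-regular and $\tA\gtrsim\cls\log^2n$.
\end{itemize}
\end{thm}

Series-parallel graphs are planar and have no $K_4$ minor, and planar graphs have no $K_5$ minor. The two theorems therefore combine as follows.

\begin{cor}\label{cor:main}
As $n\to\infty$, the suprema of $A/\cls$ and $\tA/\cls$, over all reversible rates on graphs with at most $n$ vertices in a given class, have the following orders.
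\begin{center}
\begin{tabular}{l|c|c}
class & $A/\cls$ & $\tA/\cls$\\ \hline
paths (birth-death processes) & $1$ & $1$\\
trees & $\log\log n$ & $\log\log n$\\
planar, or $K_h$-minor-free ($h\ge4$ fixed) & $\sqrt{\log n}$ & $(\log\log n)^2$\\
all graphs & $\log^2n$ & $\log^2n$
\end{tabular}
\end{center}
\end{cor}

We do not claim that the dependence on $h$ in Theorem \ref{thm:upper}(b) is optimal.

\subsection{Two norms}\label{ss:norm}

Following \cite{BR,MWW}, let $\Phi=\{\varphi\ge0:\mu(e^\varphi)\le e^a\}$, and put
$$
\|g\|_*=\sup_{\varphi\in\Phi}\mu(|g|\varphi),\qquad [f]=\|f^2\|_*^{1/2}.
$$
Both are norms, monotone in the absolute value of the function. We have $\|1\|_*=a$, $a\|f\|_2^2\le[f]^2$ and $\|fg\|_*\le[f][g]$, where $\|\cdot\|_2$ is the norm of $L^2(\mu)$. In particular $[\mu(f)]\le[f]$. Since $\varphi^2\le e^\varphi$, we also have $\|g\|_*\le3\|g\|_2$.

Let $g\ge0$. The choice $\varphi=\log(1+e^2g/\mu(g))$ and the entropy inequality $\mu(g\varphi)\le\Ent(g)+\mu(g)\log\mu(e^\varphi)$ give
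\begin{equation}\label{eq:equiv}
\Ent(g)+2\mu(g)\le\|g\|_*\le N(g)\le2\|g\|_* .
\end{equation}
Rothaus' lemma \cite{Rot} states that $\Ent(f^2)\le\Ent((f-\mu(f))^2)+2\Var(f)$. Hence, for every constant $c$,
\begin{equation}\label{eq:roth}
\Ent(f^2)\le[f-\mu(f)]^2\le4[f-c]^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $(f-\mu(f))^2\le\sum_\e(D_\e f)^2\tL_\e$ pointwise. Together with \eqref{eq:equiv} and \eqref{eq:roth}, this proves $\cls\le\tA$.

We shall use three more elementary facts. First, by \eqref{eq:equiv},
\begin{equation}\label{eq:lsnorm}
[f]^2\le2\cls\EE(f)+a\mu(f^2).
\end{equation}
Second, if $\mu(f\ne0)\le\delta$, then Jensen's inequality gives (compare \cite{GMT})
\begin{equation}\label{eq:small}
\mu(f^2)\log(1/\delta)\le\Ent(f^2)\le2\cls\EE(f).
\end{equation}
Third, let $C_1,\dots,C_M$ be a partition of $V$, $g\ge0$ and $p_i=\mu(g1_{C_i})/\mu(g)$. Then $\sum_iN(g1_{C_i})=N(g)-\mu(g)\sum_ip_i\log p_i$, so
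\begin{equation}\label{eq:part}
\sum_i\|g1_{C_i}\|_*\le2\|g\|_*+\mu(g)\log M .
\end{equation}

\subsection{Choice of the length function}

The next lemma replaces the maximum over edges by an average. The price is that all length functions must be treated.

\begin{lem}\label{lem:fix}
Let $B>0$.
\begin{itemize}
\item[(i)] Fix a symmetric $\theta:E\to(0,\infty)$. Suppose that for every length function $w$ there are random paths with
$$
\sum_\e\theta(\e)w(\e)\|L_{w,\e}\|_*\le B\sum_\e\theta(\e)Q(\e)w(\e)^2 .
$$
Then $A\le4B$.
\item[(ii)] Suppose that for every length function $w$ there are random weighted paths with $\sum_\e w(\e)^2\|\tL_\e\|_*\le B\sum_\e Q(\e)w(\e)^2$. Then $\tA\le4B$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $X$ be the simplex of symmetric $w\ge0$ with $\sum_\e w(\e)=1$. Let $\Gamma$ be the product, over pairs $(x,y)$, of the simplices of laws of $\gamma_{xy}$. The function
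$$
F_\e(w,\gamma)=\|L_{w,\e}\|_*+\|L_{w,\bar\e}\|_*
$$
is continuous on $X\times\Gamma$ and convex in $\gamma$. So the set $\Gamma(w)$ of minimizers of $\sum_\e\theta(\e)w(\e)F_\e(w,\cdot)$ is nonempty and convex, and $w\mapsto\Gamma(w)$ has a closed graph.

Fix $\varepsilon>0$, and let $S(w,\gamma)\in X$ be proportional to $\e\mapsto F_\e(w,\gamma)/Q(\e)+\varepsilon$. Kakutani's theorem, applied to $(w,\gamma)\mapsto\{S(w,\gamma)\}\times\Gamma(w)$, gives $w\in X$, $\gamma\in\Gamma(w)$ and $\lambda>0$ with
$$
\lambda Q(\e)w(\e)=F_\e(w,\gamma)+\varepsilon Q(\e)\qquad(\e\in E).
$$
Thus $w$ is a length function, and $A\le2\lambda$ by \eqref{eq:equiv}. Multiply the identity by $\theta(\e)w(\e)$ and sum. Since $\gamma\in\Gamma(w)$, the hypothesis gives
$$
\lambda\le2B+\varepsilon\max_{u\in X}\frac{\sum\theta Qu}{\sum\theta Qu^2}.
$$
Let $\varepsilon\to0$.

(ii) Let $K\subset\mathbb R^E$ consist of the vectors $t$ such that, for some random weighted paths, $t_\e\ge\|\tL_\e\|_*/Q(\e)$ for all $\e$. Mixing systems of paths shows that $K$ is convex. Let $p$ be a positive probability vector on $E$. The hypothesis with $w(\e)^2=(p_\e+p_{\bar\e})/Q(\e)$ gives $\inf_{t\in K}p\cdot t\le2B$. As $K\subset[0,\infty)^E$, this extends to all probability vectors. By the separation theorem, $\inf_{t\in K}\max_\e t_\e\le2B$. Now use \eqref{eq:equiv}.
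\end{proof}

\section{Upper bounds on the loss}

Throughout this section $w$ is an arbitrary length function, $\rho=\rho_w$, and $B(x,t)$ is the closed ball for $\rho$.

\subsection{Trees}

Root the tree at a vertex $o$ such that each component of $G-o$ has mass at most $1/2$. For $v\ne o$, let $T_v$ be the set consisting of $v$ and its descendants. Let $Q_v,w_v$ be the values of $Q,w$ on the edge joining $v$ to its parent. Put
$$
s(v)=\log_2\frac1{\mu(T_v)}\ge1,\qquad W(x)=\rho(o,x)=\sum_{v:\,x\in T_v}w_v .
$$
Theorem \ref{thm:upper}(a) rests on the following inequality.

\begin{lem}[Weighted Hardy inequality]\label{lem:hardy}
On a tree with $k$ leaves,
$$
\mu(W^2)\lesssim\cls\log\log(8k)\sum_{v\ne o}\frac{Q_vw_v^2}{s(v)} .
$$
\end{lem}

\begin{proof}
Define the level $j(v)\ge0$ by $2^{j(v)}\le s(v)<2^{j(v)+1}$. It is nondecreasing away from the root. Let $W_j(x)$ be the sum of the $w_v$ with $x\in T_v$ and $j(v)=j$. Then $W=\sum_jW_j$ and $\EE_j:=\EE(W_j)=\sum_{j(v)=j}Q_vw_v^2$, so it suffices to compare $\mu(W^2)$ with $\sum_j2^{-j}\EE_j$.

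The function $W_j$ is the sum of its restrictions to the maximal subtrees $T_v$ with $j(v)=j$. These subtrees are disjoint, each has mass at most $2^{-2^j}$, and the energies of the restrictions add up to $\EE_j$. By \eqref{eq:small} and then \eqref{eq:lsnorm},
\begin{equation}\label{eq:Wj}
\mu(W_j^2)\lesssim\cls2^{-j}\EE_j,\qquad [W_j]^2\lesssim\cls\EE_j .
\end{equation}
Let $J\lesssim\log\log(8k)$ be the least positive integer with $2^{2^J}\ge k^2$. The first bound in \eqref{eq:Wj} gives
$$
\mu\Big(\big(\sum_{j<J}W_j\big)^2\Big)\lesssim J\cls\sum_j2^{-j}\EE_j .
$$

For the remaining levels, put $\varphi(x)=\frac12\log(1/\mu(T_x))$ if $x\neq o$ and $j(x)\ge J$, and $\varphi(x)=0$ otherwise. Along one path from $o$ to a leaf, the sum of $\mu(x)\mu(T_x)^{-1/2}$ over the vertices with $j(x)\ge J$ is at most $\int_0^{k^{-2}}t^{-1/2}dt=2/k$. Hence $\mu(e^\varphi)\le3$ and $\varphi\in\Phi$. Since $W_j(x)=0$ for $j>j(x)$, the Cauchy--Schwarz inequality gives
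$$
\Big(\sum_{j\ge J}W_j\Big)^2\le6\varphi\sum_{j\ge J}2^{-j}W_j^2 .
$$
Integrate and use the second bound in \eqref{eq:Wj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
We apply Lemma \ref{lem:fix}(i) with $\theta=1/s(v)$ on both orientations of the edge above $v$. By Lemma \ref{lem:hardy}, it is enough to show that $\sum_\e\theta(\e)w(\e)\|L_{w,\e}\|_*\lesssim\mu(W^2)$.

The edge directed down to $v$ has load at most $\sum_{y\in T_v}\mu(y)(W+W(y))$. As $\theta\le1$, these edges contribute at most
$$
\sum_y\mu(y)W(y)\big(\|W\|_*+aW(y)\big)\le6\mu(W^2).
$$

The edge directed up from $v$ has load at most $U1_{T_v}$, where $U=W+\mu(W)$. Since $U\ge U(v)$ on $T_v$, we have $\mu(U1_{T_v})\ge U(v)\mu(T_v)$. Therefore
$$
\frac{N(U1_{T_v})}{s(v)}\le\sum_{x\in T_v}\mu(x)U(x)\Big(a+1+\log\frac{U(x)}{U(v)}\Big).
$$
For fixed $x$, the intervals $(U(v)-w_v,U(v)]$ with $x\in T_v$ are disjoint subsets of $(0,U(x)]$. Thus
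$$
\sum_{v:\,x\in T_v}w_v\log\frac{U(x)}{U(v)}\le\int_0^{U(x)}\log\frac{U(x)}t\,dt=U(x).
$$
So the upward edges contribute at most $(a+2)\mu(U^2)\lesssim\mu(W^2)$.
\end{proof}

\subsection{Paths through hubs}

Lemma \ref{lem:fix} asks only for an average bound, so we are free to send all the paths through a few vertices. The construction is modelled on generic chaining \cite{Ta}.

\begin{lem}\label{lem:chain}
Let $\pi_0,\dots,\pi_J:V\to V$, where $\pi_0$ is constant and $\pi_J$ is the identity. For $1\le j\le J$ put $\ell_j(x)=\rho(\pi_jx,\pi_{j-1}x)$, and let $M_j$ be the number of distinct pairs $(\pi_jx,\pi_{j-1}x)$. Then there are paths and weights such that
\begin{align}
\sum_\e w(\e)\|L_{w,\e}\|_*&\lesssim\Big(\sum_j[\ell_j]\Big)^2+\Big(\sum_j\|\ell_j\|_2\Big)\sum_j\|\ell_j\|_2\log M_j,\label{eq:ch1}\\
\sum_\e w(\e)^2\|\tL_\e\|_*&\lesssim J\sum_j\Big([\ell_j]^2+\|\ell_j\|_2^2\log M_j\Big).\label{eq:ch2}
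\end{align}
\end{lem}

\begin{proof}
Fix a $\rho$-geodesic for each ordered pair of vertices, and let $\sigma_j(x)$ be the one from $\pi_jx$ to $\pi_{j-1}x$. The map $\sigma_j$ is constant on each of the $M_j$ classes $C$ of a partition of $V$. For $g\ge0$, the triangle inequality and \eqref{eq:part} give
\begin{equation}\label{eq:link}
\begin{aligned}
\sum_\e w(\e)\big\|g1_{\{\e\in\sigma_j(\cdot)\}}\big\|_*&\le\sum_C\|\ell_jg1_C\|_*\\
&\le2[\ell_j][g]+\|\ell_j\|_2\|g\|_2\log M_j .
\end{aligned}
\end{equation}
Follow $\sigma_J(x),\dots,\sigma_1(x)$, then the reversals of $\sigma_1(y),\dots,\sigma_J(y)$, and erase the loops. Call the result $\gamma_{xy}$.

With $R=\sum_j\ell_j$ we have $|\gamma_{xy}|_w\le R(x)+R(y)$. Hence
$$
L_{w,\e}(x)\le\sum_j\Big((R(x)+\mu(R))1_{\{\e\in\sigma_j(x)\}}+\sum_y\mu(y)(R(x)+R(y))1_{\{\bar\e\in\sigma_j(y)\}}\Big).
$$
For the first terms use \eqref{eq:link} with $g=R+\mu(R)$, noting that $[g]\le2\sum_j[\ell_j]$ and $\|g\|_2\le2\sum_j\|\ell_j\|_2$. The second terms contribute at most $\mu(R)\|R\|_*+a\mu(R^2)\le6\mu(R^2)$ to the left side of \eqref{eq:ch1}. This proves \eqref{eq:ch1}.

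For the weights, assign each edge $\e$ of $\gamma_{xy}$ to one of the $2J$ geodesics that it came from. If this geodesic has length $\ell$, set $\alpha_{xy}(\e)=w(\e)/(2J\ell)$. The weights sum to at most $1$, and
$$
w(\e)\tL_\e(x)\le2J\sum_j\Big(\ell_j(x)1_{\{\e\in\sigma_j(x)\}}+\sum_y\mu(y)\ell_j(y)1_{\{\bar\e\in\sigma_j(y)\}}\Big).
$$
Use \eqref{eq:link} with $g=\ell_j$ for the first terms. The second terms contribute $2Ja\sum_j\|\ell_j\|_2^2$. This proves \eqref{eq:ch2}.
\end{proof}

\subsection{Graphs with an excluded minor}

We use the following theorem of Conroy and Filtser \cite[Theorem 2]{CF}. With a weaker dependence on $h$, it is due to Klein, Plotkin and Rao \cite{KPR}.

\smallskip
\emph{If $G$ has no $K_h$ minor, there is $1\le\beta\lesssim\log h$ with this property. For every $w$ and every $\Delta>0$, there is a random partition of $V$ into sets of $\rho$-diameter at most $\Delta$ such that each ball $B(x,\Delta/\beta)$ lies in one class with probability at least $1/2$.}
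\smallskip

The next proof adapts the localized test functions of \cite{KLPT} and the use of volume scales in \cite{KLMN}.

\begin{lem}\label{lem:radius}
Suppose that $G$ has no $K_h$ minor, and let $0<\delta<1$. The function $r(x)=\min\{t\ge0:\mu(B(x,t))\ge\delta\}$ is $1$-Lipschitz, and
$$
\mu(r^2)\log(1/\delta)\lesssim\beta^2\cls\QQ(w).
$$
\end{lem}

\begin{proof}
The Lipschitz property follows from $B(x,t)\subset B(y,t+\rho(x,y))$. For $i\in\mathbb Z$, take a random partition as above with $\Delta=2^i$. For each of its classes $C$ put
$$
f_{i,C}(x)=\max\Big\{0,\ \min\big\{r(x)-2^i,\ 2^{i+3}-r(x),\ \rho(x,V\setminus C)\big\}\Big\},
$$
where $\rho(x,\emptyset)=\infty$. These functions are $1$-Lipschitz, and at most three of them are nonzero at any vertex. Hence $\sum_{i,C}\EE(f_{i,C})\le6\QQ(w)$.

If $f_{i,C}(x)>0$ for some $x$, then $C\subset B(x,2^i)$ and $2^i<r(x)$, so $\mu(C)<\delta$. As $f_{i,C}$ vanishes outside $C$, \eqref{eq:small} gives
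$$
\log(1/\delta)\sum_{i,C}\mu(f_{i,C}^2)\le12\cls\QQ(w).
$$
Finally, let $2^{i+1}\le r(x)<2^{i+2}$. With probability at least $1/2$, the class $C$ of $x$ satisfies $f_{i,C}(x)\ge2^i/\beta\ge r(x)/(4\beta)$. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Let $\delta_j=(2/3)^{2^j}$, and let $r_j$ be the function of Lemma \ref{lem:radius} for $\delta=\delta_j$. Thus $r_0\ge r_1\ge\cdots$. Let $J$ be the least positive integer with $\delta_J\le1/n$, so that $2^J\lesssim\log n$.

For $0\le j<J$, examine the vertices $z$ in nondecreasing order of $r_j(z)$. Keep $z$ if $B(z,r_j(z))$ is disjoint from the balls kept before. At most $1/\delta_j$ vertices are kept, and every $x$ is within distance $2r_j(x)$ of a kept vertex, which we call $\pi_jx$. Since $1/\delta_0<2$, the map $\pi_0$ is constant. Let $\pi_J$ be the identity. Then
$$
\ell_j\le4r_{j-1},\qquad\log M_j\le\log\frac1{\delta_{j-1}\delta_j}\le2^j .
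$$
By Lemma \ref{lem:radius}, and by \eqref{eq:lsnorm} applied to $r_{j-1}$,
$$
\|\ell_j\|_2^2\lesssim\beta^22^{-j}\cls\QQ(w),\qquad[\ell_j]^2\lesssim(1+\beta^22^{-j})\cls\QQ(w).
$$
The right side of \eqref{eq:ch1} is therefore
$$
\lesssim\big((J+\beta)^2+\beta^22^{J/2}\big)\cls\QQ(w)\lesssim\beta^2\sqrt{\log n}\;\cls\QQ(w),
$$
and that of \eqref{eq:ch2} is $\lesssim\beta^2J^2\cls\QQ(w)$. Apply Lemma \ref{lem:fix}, with $\theta\equiv1$ in part (i).
\end{proof}

\subsection{General graphs}

Every graph excludes $K_{n+1}$, but part (b) then gives only $\log^{5/2}n$. To remove the extra factor we apply Herbst's argument (see \cite{Le}) to the dual form of the rate-distortion function (see \cite{Bl}).

\begin{lem}\label{lem:herbst}
On any graph, $m:=\min_{o\in V}\mu(\rho(\cdot,o))$ satisfies
$$
m^2\le2\cls\QQ(w)\log n .
$$
\end{lem}

\begin{proof}
For a probability measure $\nu$ on $V$, put
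$$
Z_{t,\nu}(x)=\sum_z\nu(z)e^{-t\rho(x,z)},\qquad g(t)=\max_\nu\mu(\log Z_{t,\nu}).
$$
The function $g$ is convex. The uniform measure shows that $g\ge-\log n$. A Taylor expansion, uniform in $\nu$, shows that $g(t)/t\to-m$ as $t\downarrow0$.

Fix $t>0$ where $g$ is differentiable, and a maximizer $\nu$. Then $g'(t)=\partial_t\mu(\log Z_{t,\nu})$. Put $p_x(z)=\nu(z)e^{-t\rho(x,z)}/Z_{t,\nu}(x)$. The partial derivatives of $\mu(\log Z_{t,\nu})$ in $\nu(z)$ are equal on the support of $\nu$, and their $\nu$-average is $1$. This means that $\sum_x\mu(x)p_x(z)=\nu(z)$. Consequently, summing over the support of $\nu$,
\begin{equation}\label{eq:info}
\sum_z\Ent\big(p_\cdot(z)\big)=\sum_{x,z}\mu(x)p_x(z)\log\frac{p_x(z)}{\nu(z)}=tg'(t)-g(t).
\end{equation}

Let $\e=(x,y)$ and $u(z)=t(\rho(x,z)-\rho(y,z))$, so that $|u|\le tw(\e)$. The probability vectors $p^\tau\propto p_xe^{\tau u}$, $0\le\tau\le1$, join $p_x$ to $p_y$. The curve $\sqrt{p^\tau}$ has Euclidean speed $\frac12\operatorname{Var}_{p^\tau}(u)^{1/2}\le\frac12tw(\e)$. Hence
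$$
\sum_z\EE\big(\sqrt{p_\cdot(z)}\big)\le\frac{t^2}4\QQ(w).
$$
By \eqref{eq:info} and the log-Sobolev inequality, $(g(t)/t)'\le\frac12\cls\QQ(w)$ almost everywhere. As $g$ is locally Lipschitz, we may integrate, and we obtain
$$
m\le\frac{\log n}t+\frac t2\cls\QQ(w)\qquad(t>0).
$$
Optimize in $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
Let $o$ attain the minimum in Lemma \ref{lem:herbst}. Use Lemma \ref{lem:chain} with $J=1$ and $\pi_0\equiv o$, so that $\ell_1=\rho(\cdot,o)$ and $M_1=n$. The function $\ell_1$ is $1$-Lipschitz, so
$$
\|\ell_1\|_2^2\le m^2+c_{\rm P}\QQ(w)\lesssim\cls\QQ(w)\log n .
$$
By \eqref{eq:lsnorm}, $[\ell_1]^2$ obeys the same bound. Thus the right side of \eqref{eq:ch1} is $\lesssim\cls\QQ(w)\log^2n$, and Lemma \ref{lem:fix}(i) with $\theta\equiv1$ applies.
\end{proof}

\section{Examples attaining the bounds}

\subsection{Two lemmas}

The first lemma bounds $\tA$ from below, and the second bounds $\cls$ from above.

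\begin{lem}\label{lem:low}
For any $u:E\to[0,\infty)$ and any functions $\varphi_\e\in\Phi$,
$$
\tA\sum_\e Q(\e)u(\e)^2\ge\sum_{x,y}\mu(x)\mu(y)\min_{\gamma:\,x\to y}\Big(\sum_{\e\in\gamma}u(\e)\sqrt{\varphi_\e(x)}\Big)^2 .
$$
\end{lem}

\begin{proof}
For any random weighted paths, $N(\tL_\e)\ge\mu(\varphi_\e\tL_\e)$. Therefore
$$
\sum_\e u(\e)^2N(\tL_\e)\ge\sum_{x,y}\mu(x)\mu(y)\,\ee\sum_{\e\in\gamma_{xy}}\frac{u(\e)^2\varphi_\e(x)}{\alpha_{xy}(\e)} .
$$
Apply the Cauchy--Schwarz inequality to the last sum.
\end{proof}

\begin{lem}\label{lem:multi}
For finitely many consecutive indices $j$, let $\mathcal S_j$ be a family of disjoint sets, each of mass at most $\delta_j\in(0,1]$. Suppose that $t_j=1+\log(1/\delta_j)$ satisfies $t_{j+1}\ge\frac32t_j$. If $|f-c|\le\sum_j\sum_{S\in\mathcal S_j}c_{j,S}1_S$ for some constant $c$, then
$$
\Ent(f^2)\lesssim\sum_jt_j\delta_j\sum_{S\in\mathcal S_j}c_{j,S}^2 .
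$$
\end{lem}

\begin{proof}
Let $\varphi\in\Phi$ and $g_j=\sum_Sc_{j,S}1_S$. The numbers $(\varphi/t_j)(1+\varphi/t_j)^{-2}$ have sum at most $6$. Using them as Cauchy--Schwarz weights gives
$$
\varphi(f-c)^2\le6\sum_jt_j(1+\varphi/t_j)^2g_j^2 .
$$
Now $1+\varphi/t_j\le2+(\varphi-t_j)_+$ and $(\varphi-t_j)_+^2\le e^{\varphi-t_j}$. So for $S\in\mathcal S_j$,
$$
\mu\big(1_S(1+\varphi/t_j)^2\big)\le8\delta_j+2e^{a-t_j}\lesssim\delta_j .
$$
This bounds $[f-c]^2$ by the required sum, and \eqref{eq:roth} concludes.
\end{proof}

\subsection{Three examples}

Each example is a simple random walk.

\begin{example}[Trees]\label{ex:tree}
Let $J\ge2$, $k_j=2^{2^j}$ and $l_j=k_j/2^j$. A \emph{segment of level $j$} is a path with $l_j$ edges. Attach $k_1$ segments of level $1$ to a root $o$. For $j<J$, attach $k_j$ segments of level $j+1$ to the lower end of each segment of level $j$. There are then $k_j$ segments of level $j$. Since $k_jl_j$ at least doubles at each step, $|E|\le4k_Jl_J$, and $\log|V|\asymp2^J$.

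For a segment $\sigma$, let $S_\sigma$ be the set of all vertices strictly below its upper end that lie on $\sigma$ or descend from it. The $k_j$ sets of level $j$ are disjoint and have equal mass, which is at most $\delta_j=1/k_j$.

\emph{Upper bound on $\cls$.} In Lemma \ref{lem:multi} take $c=f(o)$, and give $S_\sigma$ the coefficient $\sum_{\e\in\sigma}|D_\e f|$, with $\sigma$ oriented downwards. The square of this coefficient is at most $l_j\sum_{\e\in\sigma}(D_\e f)^2$, and $t_j\delta_jl_j\lesssim1$. Hence $\Ent(f^2)\lesssim|E|\,\EE(f)$, that is, $\cls\lesssim|E|$.

\emph{Lower bound on $\tA$.} On both orientations of the edges of a segment $\sigma$ of level $j<J$, put $u=2^{-j/2}/l_j$ and $\varphi_\e=(\log k_j)1_{S_\sigma}\in\Phi$. On level $J$ put $u=0$ and $\varphi_\e=0$. Then $\sum_\e Q(\e)u(\e)^2=2(J-1)/|E|$.

Let $x$ lie in a set $S_\sigma$ of level $J$; such vertices have total mass at least $1/4$. Let $y$ lie outside the set of level $1$ containing $x$; such vertices have mass at least $3/4$. The path from $x$ to $y$ crosses one whole segment above $x$ at each level $j<J$. Each of these contributes $\sqrt{\log2}$ to the sum in Lemma \ref{lem:low}. Therefore
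$$
\tA\gtrsim J|E|\gtrsim\cls\log\log|V| .
$$
\end{example}

\begin{example}[Diamonds]\label{ex:diamond}
We use a variant of the diamond graphs of \cite{NR} with rapidly growing multiplicities. Let $G_0$ be one edge $\{z_0,z_1\}$. To obtain $G_j$, replace each edge of $G_{j-1}$ by $m_j=2^{4^j}$ parallel paths with two edges. The new midpoints are the vertices \emph{of level $j$}, and their two neighbours in $G_j$ are their \emph{parents}. The number of unoriented edges of $G_j$ is $k_j=\prod_{i\le j}2m_i$, and $4^j\le\log_2k_j\le2\cdot4^j$ for $j\ge1$. Take $G=G_J$ with $J\ge4$. This graph is series-parallel, $Q\equiv1/(2k_J)$ and $\log|V|\asymp4^J$.

For $v$ of level $j$, let $S_v$ consist of $v$ and all the vertices created later inside the two edges of $G_j$ at $v$. The $k_j/2$ sets of level $j$ are disjoint and have equal mass, which is at most $\delta_j=2/k_j$.

Let $H$ be the graph distance from $z_0$ in $G$. It changes by $1$ along each edge, and it is a multiple of $2^{J-j}$ on the vertices of $G_j$. The set $V_J$ of vertices of level $J$ has mass $1/2$. Under $\mu(\cdot\,|V_J)$, the value of $H$ is uniform on the odd integers in $[0,2^J]$.

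\emph{Upper bound on $\cls$.} Given $f$ and a vertex $v$ with parents $v',v''$, put $c_v=f(v)-\frac12(f(v')+f(v''))$. Let $f_j$ agree with $f$ on $G_j$, and extend it to later vertices by averaging over the parents. Then $f_J=f$, and
$$
|f_0-f(z_0)|\le|f(z_1)-f(z_0)|,\qquad|f_j-f_{j-1}|\le\sum_{v\text{ of level }j}|c_v|1_{S_v}.
$$
Let $I_j$ be $4^j/k_j$ times the sum of the squared increments of $f$ over the unoriented edges of $G_j$. The identity
$$
(f(v)-f(v'))^2+(f(v'')-f(v))^2=\tfrac12(f(v'')-f(v'))^2+2c_v^2
$$
gives $I_j=I_{j-1}+4^j\delta_j\sum_{v\text{ of level }j}c_v^2$. Apply Lemma \ref{lem:multi}, adding the family $\mathcal S_0=\{V\}$ with $\delta_0=1$. Since $t_j\lesssim4^j$, we get $\Ent(f^2)\lesssim I_J=2\cdot4^J\EE(f)$. Thus
\begin{equation}\label{eq:dls}
\cls\lesssim4^J .
\end{equation}

\emph{Lower bound on $A$.} Suppose that $w$ and $\gamma$ satisfy $N(L_{w,\e})\le\lambda Q(\e)w(\e)$ for all $\e$. Every vertex of $V_J$ has degree two. Choose $v\in V_J$ for which the total length $b$ of its two outgoing edges $\e,\e'$ is smallest.

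Paths alternate between $V_J$ and its complement. So a path from $v$ to $y\in V_J$ has at least $\frac12|H(y)-H(v)|-1$ interior vertices in $V_J$, and each of them adds at least $b$ to its length. The mean of $|H(y)-H(v)|$ over $y\in V_J$ is at least $2^{J-2}$. Every nonempty path from $v$ begins with $\e$ or $\e'$. Hence
$$
L_{w,\e}(v)+L_{w,\e'}(v)\ge\tfrac12b\,(2^{J-3}-1).
$$
Since $\mu(v)=1/k_J$, the function $(\log k_J)1_{\{v\}}$ belongs to $\Phi$. Testing against it gives
$$
\frac{\lambda b}{2k_J}\ge N(L_{w,\e})+N(L_{w,\e'})\ge\frac{\log k_J}{k_J}\cdot\frac b2\,(2^{J-3}-1).
$$
So $\lambda\gtrsim8^J$, and by \eqref{eq:dls}
$$
A\gtrsim8^J\gtrsim\cls\sqrt{\log|V|}.
$$

\emph{Lower bound on $\tA$.} For $1\le j\le J$, each edge $\e$ of $G$ descends from one edge of $G_j$, and that edge has exactly one endpoint $v_j(\e)$ of level $j$. Take $u\equiv1$ and
$$
\varphi_\e(x)=\max_{1\le j\le J}4^{j-1}1_{\{x\in S_{v_j(\e)}\}} .
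$$
Then $\mu(e^{\varphi_\e})\le1+\sum_j\delta_je^{4^{j-1}}\le2$, so $\varphi_\e\in\Phi$. Moreover $\sqrt{\varphi_\e(x)}\ge\frac14\sum_j2^j1_{\{x\in S_{v_j(\e)}\}}$.

A vertex $x\in V_J$ lies in exactly one set $S_v$ of each level $j$, and these sets are nested. Let $y$ be outside the one of level $1$; such $y$ have mass at least $1/2$. A path from $x$ to $y$ must leave $S_v$ through a parent of $v$. It therefore contains at least
$$
d_j(x)=\operatorname{dist}\big(H(x),2^{J-j+1}\mathbb Z\big)
$$
edges with $v_j(\e)=v$. So the sum along the path in Lemma \ref{lem:low} is at least $\frac14\sum_j2^jd_j(x)$. The mean of $d_j$ over $V_J$ is at least $2^{J-j-1}$. By Jensen's inequality and \eqref{eq:dls},
$$
\tA\gtrsim J^24^J\gtrsim\cls(\log\log|V|)^2 .
$$
\end{example}

\begin{example}[Expanders]\label{ex:exp}
For every large even $n$ there is a $3$-regular graph on $n$ vertices with $c_{\rm P}\lesssim1$ (see \cite{HLW}). Every $\varphi\in\Phi$ is at most $a+\log n$, so \eqref{eq:roth} gives $\cls\lesssim\log n$.

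Let $k=\lfloor\frac14\log_2n\rfloor$. A ball of radius $k$ for the graph distance has at most $3n^{1/4}$ vertices. Take $u\equiv1$. Let $\varphi_\e$ equal $\frac12\log n$ on the ball of radius $k$ around the initial vertex of $\e$, and $0$ elsewhere. Then $\varphi_\e\in\Phi$. At least half of the pairs $(x,y)$ are at distance more than $k$. For such a pair, the first $k$ edges of any path from $x$ to $y$ have $\varphi_\e(x)=\frac12\log n$. Lemma \ref{lem:low} gives
$$
\tA\gtrsim k^2\log n\gtrsim\cls\log^2n .
$$
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each of the three families above, $\log|V|$ grows by a bounded factor from one member to the next. Take the largest member with at most $n$ vertices.
\end{proof}

\begin{rmk}
Theorem \ref{thm:upper}(b) and Example \ref{ex:diamond} show that $A/\tA\gtrsim\sqrt{\log n}/(\log\log n)^2$ on the diamonds. Path-dependent lengths thus improve the bound of \cite{MWW} by an unbounded factor, even for simple random walk on series-parallel graphs. By Example \ref{ex:tree}, they still do not give a bound that is sharp up to a constant on trees.
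\end{rmk}

\end{document}
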